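# Sharp signal thresholds for federated feature screening from within-client ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many model-free federated screening methods, including the label-shift framework of Qin et al. (2025), see a feature only through its ranks inside each client. We ask how weak a signal any such method can detect. There are $m$ clients with $n$ observations each, $N=mn$, and $p$ continuous features with $n\le p\le e^N$. The number of classes is fixed, and the classes satisfy a connected-overlap condition. For the Kolmogorov distance, which is the envelope of the utilities in the framework, we prove that the threshold is, up to constants,
$$
\sqrt{\frac{\log p}{N}}+\frac{(\log p/m)^{1/4}}{n^{3/4}(\log n)^{1/8}}+\frac{(\log p/m)^{1/6}}{n^{11/12}} .
$$
Thus the pooled-data rate is attainable exactly when $m=O(n\sqrt{\log n}\,\log p)$. For the MV-SIS utility we determine the threshold within a factor $\log p$. Up to logarithms, it is $N^{-1}+m^{-1/2}n^{-7/4}$. For the utility of fixed order $d\ge2$, the threshold is $(\log p/N)^{d/2}$ when $m\le n$, and $(\log p/N)^{(d+1)/6}$ when $n$ is bounded. The existing guarantee has exponent $1/2$ in both cases. A single one-shot procedure attains all the upper bounds. If clients record features on different unknown monotone scales, the lower bounds hold even when the recorded data are pooled.

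## 1 Introduction

Feature screening discards most irrelevant variables before a classifier is trained. When the data are divided among clients, three difficulties shape the choice of screening statistic.

1. **Confidentiality.** Clients may be unable to release feature values.
2. **Heterogeneity.** Class frequencies vary between clients, and so may measurement scales.
3. **Unknown form of the signal.** Classes can differ in spread or shape while agreeing in location.

The first two difficulties favour within-client ranks. The third favours utilities that detect every difference between distributions, such as those of the Kolmogorov filter (Mai and Zou, 2013) and MV-SIS (Cui et al., 2015).

Li et al. (2020) distributed the computation of screening utilities by averaging local U-statistics. Qin et al. (2025) carried this approach to label shift. Their framework is built from the quantities $\int(F_{Y\ne y_r}-F_{Y=y_r})^d\,dF_{Y=y_r}$, where $d=1$ gives their LR-FFS method and $d=2$ gives MV-SIS. For each order they state sure screening at signal strength $N^{-\kappa}$ with $\kappa<1/2$. They classify the Kolmogorov filter as not privacy preserving, and their locally averaged version of it fails in simulations.

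For $d\ge2$ the exponent $1/2$ leaves room for improvement, since pooled data allow $d/2$. How much of this can be recovered is unclear. Chen and Peng (2021) showed that averaging degenerate second-order statistics gives null fluctuations of order $m^{-1/2}n^{-1}$, which exceeds the pooled order $N^{-1}$ as soon as $m$ diverges. That result concerns one estimator. Minimax results for distributed testing treat other models, such as bit budgets for Gaussian data (Szabó et al., 2023) or kernel discrepancies that vary between sites (de la Concha, 2026).

The closest result on ranks is combinatorial. Hàn et al. (2021) showed that three-letter subsequence counts control the uniformity of a binary word with exponent $1/3$, and that two-letter counts do not. Like the rank statistic of Lehmann (1951), this leads to the Kolmogorov rate $N^{-1/6}$ for bounded $n$. We know of no earlier result that determines the rate jointly in $m$ and $n$.

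We make three contributions. First, for a fixed number of overlapping classes, we determine the Kolmogorov threshold up to constants. It has two phase transitions. Second, we determine the MV-SIS threshold within a factor $\log p$. The pooled rate survives up to about $n^{3/2}$ clients, and beyond that point the optimal rate improves on $m^{-1/2}n^{-1}$ by about $n^{3/4}$. Third, we obtain the exact threshold for every fixed order $d\ge2$ when clients are either few or of bounded size.

Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 gives the examples behind the lower bounds. Section 5 discusses what remains open. Proofs are in the appendices.

## 2 Methodology

### 2.1 Background and notations

There are $R\ge2$ classes, with $R$ fixed and pooled proportions $\pi_r>0$. All probabilities are conditional on the labels. Put $L=\log p$ and $M=m/L$. We use the following settings.

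- **S1 (Label shift).** Given the labels, the $N$ feature vectors are independent, and the law of each depends only on its class. The distribution function $F_{j,r}$ of feature $j$ in class $r$ is continuous. Dependence between features is arbitrary.
- **S2 (Overlap).** There are a constant $b>0$ and a tree on the classes with the following property. For each edge $\{r,s\}$, at least $bm$ clients hold at least $\max(4,bn)$ observations of each of the classes $r$ and $s$.

S2 allows missing classes, and it allows two classes never to meet. We treat the class counts as public, so the server can choose $b$ and the tree.

Write $F_{j,-r}=\sum_{s\ne r}\pi_sF_{j,s}/(1-\pi_r)$, and define
$$
\omega_{j,d}=\max_r\Big|\int(F_{j,-r}-F_{j,r})^d\,dF_{j,r}\Big|,\qquad D_j=\max_r\|F_{j,-r}-F_{j,r}\|_\infty .
$$
Replacing the maximum in $\omega_{j,d}$ by a sum with weights bounded away from zero and infinity changes only constants. In particular, under S2 the MV-SIS utility has the same order as $\omega_{j,2}$.

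Feature $j$ is *null* if $F_{j,1}=\dots=F_{j,R}$. A procedure returning $\hat{\mathcal A}\subset\{1,\dots,p\}$ is *rank-based* if it is a possibly randomized function of the labels and of the ranks of each feature within each client. Its communication is unrestricted. All procedures in the general framework of Qin et al. are rank-based.

### 2.2 From ranks to random words

Fix two continuous distribution functions $F$ and $G$. Draw $\nu$ independent fair signs. For each sign, draw an observation from $F$ if it is $+1$ and from $G$ otherwise. Listing the signs in increasing order of the observations gives a *word* $\epsilon\in\{\pm1\}^\nu$.

The map $H=(F+G)/2$ turns the observations into uniform variables, with order statistics $U_{(1)}<\dots<U_{(\nu)}$. Let $\phi(u)$ be the conditional mean of a sign given that its uniform variable equals $u$, and let $\Phi(u)=\int_0^u\phi$. Given the order statistics, the letters are independent with means $\phi(U_{(i)})$.

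We have $|\phi|\le1$, $\Phi(0)=\Phi(1)=0$ and $F-G=2\Phi\circ H$. Since $\int\Phi^d\phi=0$,
$$
\|F-G\|_\infty=2\|\Phi\|_\infty,\qquad \int(F-G)^d\,dF=\int(F-G)^d\,dG=2^d\int_0^1\Phi^d. \tag{1}
$$
Letting $d\to\infty$ through even values shows that $D_j=\sup_d\omega_{j,d}^{1/d}$. Screening by $D_j$ therefore means screening by all orders at once. We write $\mathbb E_0$ for expectation when $\phi=0$, in which case the letters are independent fair signs.

Let $\mathsf L_a(u)=\sqrt{2a+1}\,P_a(2u-1)$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\mathcal Of=(\mathbb Ef(U_{(i)}))_{i\le\nu}$. The operator $\nu^{-1}\mathcal O^*\mathcal O$ is the Bernstein–Durrmeyer operator of degree $\nu-1$. Its spectral decomposition (Derriennic, 1981) states that
$$
\nu^{-1}\langle\mathcal O\mathsf L_a,\mathcal O\mathsf L_{a'}\rangle=\lambda_a\,I(a=a'),\qquad \lambda_a=\prod_{i=1}^a\frac{\nu-i}{\nu+i}. \tag{2}
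$$
Thus $\lambda_a=0$ for $a\ge\nu$. Taking logarithms gives $\lambda_a\le e^{-a^2/\nu}$ for all $a$, and $\lambda_a\ge e^{-4a^2/\nu}$ for $a\le\nu/2$.

Linear rank statistics therefore lose the components of $\phi$ whose degree is much larger than $\sqrt\nu$. We detect those components through correlations between nearby letters. The degree at which we switch is
$$
K(\nu,\mu)=\sqrt{\nu\min\{\nu,\log(\nu+\mu)\}},
$$
where $\mu$ is the number of words divided by $L$.

### 2.3 Linear and quadratic statistics

Suppose $4\le\nu\le\mu$, and write $K=K(\nu,\mu)$, so that $\sqrt\nu\le K\le\nu$. Set $\ell_0=2^{-\lceil\log_2K\rceil}$ and $\ell_*=2^{-\lceil\log_2\nu\rceil}$. Divide $[0,1]$ into cells $I_k$ of length $\ell_0$, with midpoints $x_k$.

**Linear statistics.** Let $q$ be the largest odd integer not exceeding $\max(1,K/32)$. Let $J_k$ be the Jackson-type probability density on $[0,1]$ proportional to
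$$
\{\sin(q\arcsin(u-x_k))/(u-x_k)\}^4 .
$$
Then $g_k(u)=\int_u^1J_k$ is a polynomial of degree $4q-3\le\max(1,K/8)$. Define
$$
T_k=\nu^{-1}\sum_{a\le4q-3}\lambda_a^{-1}\langle g_k,\mathsf L_a\rangle\,\langle\mathcal O\mathsf L_a,\epsilon\rangle .
$$

**Quadratic statistics.** For an interval $W$ of positions and a scale $\ell$, define
$$
Q_{W,\ell}=\sum_{\substack{i_1<i_2<i_3<i_4\\ i_1\in W,\ i_4-i_1\le3+4\nu\ell}}\epsilon_{i_2}\epsilon_{i_3}.
$$
These are localized, multiscale relatives of the runs statistic of Wald and Wolfowitz (1940). We use the windows
$$
W_k=\{i:\operatorname{dist}(i-1,(\nu-4)I_k)\le\sqrt\nu\}.
$$
The family $\mathcal T$ consists of all $T_k$, all $Q_{W_k,\ell}$ with dyadic $\ell\in[\ell_*,2\ell_0]$, and $Q_{\{1,\dots,\nu\},2\ell_0}$.

**Proposition 1.** *We have $\mathbb ET_k=\int J_k\Phi$ and*
$$
\mathbb EQ_{W,\ell}=12\binom\nu4\iint_{u<v}\{\Phi(v)-\Phi(u)\}^2\,P(N_1+1\in W,\ N_2\le4\nu\ell)\,du\,dv .
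$$
*Here $N_1$ and $N_2$ count the points in $[0,u)$ and in $(u,v)$ among $\nu-4$ independent uniform variables.*

The integrand is nonnegative, so departures from the null at different places and scales cannot cancel.

### 2.4 The federated procedure

**Algorithm 1.**

1. Set $t=\max(4,\lceil bn\rceil)$, $m'=\lceil bm\rceil$ and $\nu=\min\{t,\lfloor\sqrt{tm'/(2L)}\rfloor\}$. If $\nu<4$, return $\emptyset$. Otherwise set $\mu=m'\lfloor t/\nu\rfloor/L$. Then $\mu\ge m't/(2\nu L)\ge\nu$.
2. For each edge $\{r,s\}$, choose $m'$ clients as in S2. Each forms $\lfloor t/\nu\rfloor$ subsamples of size $\nu$. It does so by tossing fair signs and taking, for each sign, an unused observation of the indicated class. Sorting a subsample by feature $j$ gives a word.
3. For each $T\in\mathcal T$, put
$$
\varsigma(T)=\max\{\|T\|_\infty,(\mu\,\mathbb E_0T^2)^{1/2}\},\qquad Z=T/\varsigma(T).
$$
For each feature and edge, the clients upload the sums of $Z$ and of $Z^2$ over their words.
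4. The server adds the uploads and *flags* $T$ if $\max\{|\sum Z|,\sum Z^2\}>8L$. It returns the set $\hat{\mathcal A}$ of features with at least one flag.

A client may instead upload the words themselves, at a cost of at most $n$ bits per feature and edge.

## 3 Theoretical Properties

We need one condition on the dimensions.

- **(C1)** $4\le n\le p$ and $\log p\le N$.

For $x>0$, define
$$
\begin{aligned}
\rho_\infty(n,x)&=(nx)^{-1/2}+n^{-3/4}(\log n)^{-1/8}x^{-1/4}+n^{-11/12}x^{-1/6},\\
\rho_2(n,x)&=(nx)^{-1/2}+n^{-1/2}K(n,x)^{-3/4}x^{-1/4}.
\end{aligned}
$$

**Theorem 2 (Sure screening).** *Assume S1, S2 and (C1). There is a constant $C$, depending only on $b$ and $R$, such that the following holds with probability at least $1-Cp^{-3}$. Algorithm 1 retains no null feature, and it retains every $j$ with*
$$
D_j\ge C\rho_\infty(n,M)\qquad\text{or}\qquad\omega_{j,2}\ge C\rho_2(n,M)^2 .
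$$

Call a level $\varepsilon$ *unattainable* for a utility if every rank-based procedure fails in the following sense. There is a model satisfying S1, with features independent given the class and a single non-null feature $j$, such that the utility of $j$ is at least $\varepsilon$ and
$$
P\big(j\in\hat{\mathcal A},\ |\hat{\mathcal A}|\le\sqrt p\,\big)\le4p^{-1/8}. \tag{3}
$$
For large $p$, the procedure then misses the only relevant feature even if it is allowed $\sqrt p$ selections.

**Theorem 3 (Lower bounds).** *Assume (C1), and let the clients' labels be arbitrary. For an absolute constant $c>0$:*

*(a) the level $c\rho_\infty(n,M)$ is unattainable for $D_j$;*

*(b) the level $c\{L/N+\rho_2(n,m)^2\}$ is unattainable for $\omega_{j,2}$.*

For $D_j$ the two theorems match. The first term of $\rho_\infty$ is the pooled rate, and it dominates up to $M\asymp n\sqrt{\log n}$. The second dominates from there up to $M\asymp n^2(\log n)^{-3/2}$, and the third dominates afterwards.

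For $\omega_{j,2}$ they match when $M\le K(n,M)^3$, where both have order $L/N$. This range includes $m\le(n\log n)^{3/2}\log p$. In general they differ by a factor $O(L)$, because $K(n,m)^2\le(1+\log L)K(n,M)^2$.

**Corollary 4 (Utilities of fixed order).** *Assume S1, S2 and (C1), and fix $d\ge2$. Define $\varepsilon$ in either of the following cases.*

*(a) If $m\le n\sqrt{\log n}\,\log p$, let $\varepsilon=(L/N)^{d/2}$.*

*(b) If $n$ is bounded, let $\varepsilon=(L/N)^{(d+1)/6}$.*

*On the event of Theorem 2, every feature with $\omega_{j,d}\ge C\varepsilon$ is retained. The level $c\varepsilon$ is unattainable for $\omega_{j,d}$. The constants depend on $b$, $R$, $d$ and, in (b), the bound on $n$.*

Table 1 writes the thresholds as $N^{-\kappa+o(1)}$. For MV-SIS with bounded clients, the exponent $1/2$ of Qin et al. cannot be improved. It can be improved as soon as $n$ grows polynomially, and for every $d\ge3$ it can be improved even with bounded $n$.

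**Table 1.** Optimal exponents under S1, S2 and (C1), with $n=N^\beta$ and $\log p=N^{o(1)}$.

| Utility | Range | Optimal $\kappa$ |
|---|---|---|
| Kolmogorov, $D_j$ | all $\beta$ | $\min\{1/2,\ 1/4+\beta/2,\ 1/6+3\beta/4\}$ |
| MV-SIS, $\omega_{j,2}$ | all $\beta$ | $\min\{1,\ 1/2+5\beta/4\}$ |
| $\omega_{j,d}$, $d\ge2$ | $\beta\ge1/2$ | $d/2$ |
| $\omega_{j,d}$, $d\ge2$ | bounded $n$ | $(d+1)/6$ |

When clients have different measurement scales, these thresholds apply to all procedures.

**Proposition 5 (Unknown client scales).** *Suppose client $l$ records $f_{l,j}(X_j)$ in place of $X_j$, where the $f_{l,j}$ are unknown strictly increasing functions. Theorem 2 is unchanged. The lower bounds in Theorem 3 and Corollary 4 hold for every procedure based on the pooled recorded data, for suitable $f_{l,j}$ and with $5$ in place of $4$ in (3).*

## 4 Least Favourable Examples

Suppose $|\phi|\le1$ and $\int\phi=0$. In the model $P_{j,\phi}$, feature $j$ has density $1+\phi$ on $[0,1]$ in class 1 and density $1-\phi$ in every other class. The remaining features are uniform, and all features are independent given the class. By (1),
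$$
D_j\ge2\|\Phi\|_\infty,\qquad\omega_{j,d}\ge2^d\Big|\int\Phi^d\Big|. \tag{4}
$$
Below, $\eta>0$ is a small absolute constant.

**Example 1 (A step).** Let $\phi(u)=h\operatorname{sign}(1/2-u)$ with $h^2=L/(32N)$. This signal is too weak even for pooled data.

**Example 2 (A wave packet).** Suppose $n\le M\le n^2$. Put $q=2\lceil2\sqrt{n\log n}\rceil$ and $h=\eta\,n^{-5/8}q^{-1/4}M^{-1/4}$. Let $\phi=h\psi$, where
$$
\psi=\sum_{a\text{ odd}}c_a\mathsf L_a,\qquad c_a=(-1)^{(a-1)/2}(1-|a/q-2|)_+ .
$$
The packet is concentrated near $1/2$. It oscillates on a scale finer than the random displacement of ranks, so it cancels when ranks are averaged across clients.

**Example 3 (A zigzag).** Put $h=\eta\min\{n^{-11/12}M^{-1/6},1/n\}$. Let $\Phi$ vanish outside an interval $I^*$ of length $12h$ centred at $1/2$. Inside $I^*$ it has slopes $\pm1$, and forms one upward triangle of height $2h$ followed by four downward triangles of depth $h$. Then $\int\Phi=0$. The ranks on a client are affected only if at least three of its observations fall in $I^*$.

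**Example 4 (Random oscillations).** Suppose $m\ge K(n,m)^3$. Put $q=\lceil4K(n,m)\rceil$ and $h^2=\eta/(n\sqrt{mq})$. Let
$$
\phi=h\sum_{i=q+1}^{2q}\sigma_i\mathsf L_{3i},
$$
where the $\sigma_i$ are independent fair signs, common to all clients. Random-sign priors of this kind go back to Ingster; see Ingster and Suslina (2003).

Examples 1–3 produce the three terms of $\rho_\infty$. Example 4 produces the second term of $\rho_2$.

## 5 Conclusion and Discussions

Within-client ranks contain more information than averaged local utilities extract. For a fixed number of overlapping classes, they support pooled accuracy for up to about $N^{1/2}$ clients under the Kolmogorov distance, and about $N^{3/5}$ clients under MV-SIS, ignoring logarithms. With more clients, a loss is unavoidable.

Some questions remain. We have not closed the factor $\log p$ for MV-SIS. For fixed $d\ge3$, we have not determined the threshold between the two ranges of Corollary 4. A growing number of classes is not covered. The constants in Algorithm 1 were chosen for the proofs and have not been studied numerically. Finally, when clients share a measurement scale, our lower bounds do not restrict protocols that use feature values.

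## Appendix A Proofs of the upper bounds

Constants $c$ and $C$ are absolute unless stated otherwise, and may change from line to line.

**Proof of Proposition 1.** We have $\mathbb E\epsilon=\mathcal O\phi$. By (2) and integration by parts, $\mathbb ET_k=\int g_k\phi=\int J_k\Phi$.

For $Q_{W,\ell}$, there are $24\binom\nu4$ ordered choices of four sample points. Suppose they lie at $u<x<x'<v$. Then $i_1=N_1+1$ and $i_4-i_1=N_2+3$, and the product of the two middle signs has mean $\phi(x)\phi(x')$. Integrating this product over $u<x<x'<v$ gives $\{\Phi(v)-\Phi(u)\}^2/2$. ∎

**Lemma 6.** *Consider $\mu L$ independent words with the same $\phi$, and fix $T\in\mathcal T$. If $\phi=0$, then $T$ is flagged with probability at most $3p^{-6}$. If $|\mathbb ET|\ge48\varsigma(T)/\mu$, then $T$ is flagged with probability at least $1-2p^{-6}$.*

*Proof.* We have $|Z|\le1$. Put $v=\mu L\,\mathbb EZ^2$.

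If $\phi=0$, then $\mathbb EZ=0$ and $v\le L$. Bernstein's inequality gives $P(|\sum Z|>8L)\le2e^{-8L}$. Since $e^y\le1+2y$ on $[0,1]$, we also have $P(\sum Z^2>8L)\le e^{-8L+2v}\le p^{-6}$.

Under the second hypothesis, $|\mathbb E\sum Z|\ge48L$. If $v\ge32L$, the inequality $e^{-y}\le1-y/2$ on $[0,1]$ gives
$$
P\Big(\sum Z^2\le8L\Big)\le e^{8L-v/2}\le p^{-8}.
$$
If $v<32L$, Bernstein's inequality gives
$$
P\Big(\Big|\sum(Z-\mathbb EZ)\Big|\ge40L\Big)\le2\exp\Big(-\frac{1600L}{64+160/3}\Big)\le2p^{-6}.\qquad∎
$$

In the next three lemmas, $\rho_2$ and $\rho_\infty$ are evaluated at $(\nu,\mu)$, and we assume
$$
|\mathbb ET|\le48\,\varsigma(T)/\mu\quad\text{for all }T\in\mathcal T. \tag{5}
$$

**Lemma 7.** *For every $k$, we have $J_k(u)\le CK(1+K|u-x_k|)^{-4}$ and $|\int J_k\Phi|\le C\rho_2$.*

*Proof.* The function $|\sin(q\arcsin y)/y|$ is at most $\min(\pi q/2,1/|y|)$, and it is at least $2q/\pi$ for $|y|\le1/q$. The normalizing integral of $J_k$ is therefore at least $cq^3$. Since $q\asymp K$, the first claim follows.

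Put $V=\sum_{a\le 4q-3}\langle g_k,\mathsf L_a\rangle^2/\lambda_a$. By (2), $\mathbb E_0T_k^2=V/\nu$ and $\|T_k\|_\infty\le\sqrt V$. As $\mu\ge\nu$, condition (5) and Proposition 1 give
$$
\Big(\int J_k\Phi\Big)^2\le CV/(\nu\mu).
$$
Legendre's differential equation yields
$$
\sum_aa(a+1)\langle g_k,\mathsf L_a\rangle^2=\int u(1-u)J_k(u)^2\,du\le CK .
$$
For $a\le\sqrt\nu$ we have $\lambda_a^{-1}\le e^4$. For $\sqrt\nu<a\le K/8$ we have $\lambda_a^{-1}\le e^{K^2/(16\nu)}\le(2\mu)^{1/16}$. Since $0\le g_k\le1$, it follows that
$$
V\le e^4+C\mu^{1/16}K/\nu .
$$
If $\mu\le\nu^4$, then $K\le C\sqrt{\nu\log\nu}$, so $V\le C$. If $\mu>\nu^4$, then
$$
V/(\nu\mu)\le C\nu^{-1}\mu^{-15/16}\le C\nu^{-1}\mu^{-1/2}\nu^{-7/4}\le C\nu^{-1}\mu^{-1/2}K^{-3/2}.
$$
In both cases $V/(\nu\mu)\le C\rho_2^2$. ∎

For an interval $I$, define the local energy
$$
\mathcal E(I,\ell)=\iint_{u\in I,\ u<v\le\min(u+\ell,1)}\{\Phi(v)-\Phi(u)\}^2\,du\,dv .
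$$

**Lemma 8.** *For every $k$ and every dyadic $\ell\in[\ell_*,2\ell_0]$,*
$$
\mathcal E(I_k,\ell)\le C\ell^{5/2}\nu^{-5/4}\mu^{-1/2}.
$$
*Moreover,*
$$
\mathcal E([0,1],2\ell_0)\le C\big(\ell_0^{5/2}\nu^{-1}\mu^{-1/2}+\ell_0^3/\mu\big).
$$

*Proof.* If $v-u\le\ell$, Markov's inequality gives $P(N_2>4\nu\ell)\le1/4$. If $u\in I_k$, Chebyshev's inequality gives $P(N_1+1\notin W_k)\le1/4$. By Proposition 1,
$$
\mathbb EQ_{W_k,\ell}\ge c\nu^4\mathcal E(I_k,\ell),\qquad \mathbb EQ_{\{1,\dots,\nu\},\ell}\ge c\nu^4\mathcal E([0,1],\ell).
$$

Put $\tau=3+4\nu\ell$, so that $\tau\le10\nu\ell\le20\sqrt\nu$. The statistic $Q_{W,\ell}$ is a combination of at most $\tau(|W|+\tau)$ distinct products $\epsilon_i\epsilon_{i'}$, with coefficients in $[0,\tau^2]$. These products are orthonormal under $\mathbb E_0$. Hence
$$
\varsigma(Q_{W,\ell})/\mu\le\tau^{5/2}(|W|+\tau)^{1/2}\mu^{-1/2}+\tau^3(|W|+\tau)/\mu .
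$$
For $W=W_k$ we have $|W|+\tau\le C\sqrt\nu$. Since $\mu\ge\nu$, the right side is then at most $C\tau^{5/2}\nu^{1/4}\mu^{-1/2}$. For the full window, $|W|+\tau\le C\nu$. Both claims now follow from (5). ∎

**Lemma 9.** *We have $\|\Phi\|_\infty\le C\rho_\infty$ and $\|\Phi\|_2\le C\rho_2$.*

*Proof.* Let $\Pi_\ell$ denote averaging over dyadic intervals of length $\ell$. Since $K\ge\sqrt{\nu\log\nu}$, we have
$$
\ell_0^{1/4}\nu^{-5/8}\mu^{-1/4}\le\rho_\infty,\qquad\rho_2\le\rho_\infty .
$$

*Scales between $\ell_*$ and $\ell_0$.* For a dyadic interval $I\subset I_k$ of length $\ell$,
$$
\int_I(\Phi-\Pi_\ell\Phi)^2=\frac1\ell\iint_{u<v,\ u,v\in I}\{\Phi(v)-\Phi(u)\}^2\le\frac{\mathcal E(I_k,\ell)}\ell. \tag{6}
$$
On $I$, the function $\Pi_{\ell/2}\Phi-\Pi_\ell\Phi$ has constant modulus and is an orthogonal projection of $\Phi-\Pi_\ell\Phi$. By Lemma 8, its modulus is at most
$$
\mathcal E(I_k,\ell)^{1/2}/\ell\le C\ell^{1/4}\nu^{-5/8}\mu^{-1/4}.
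$$
Summing this geometric series gives $\|\Pi_{\ell_*}\Phi-\Pi_{\ell_0}\Phi\|_\infty\le C\rho_\infty$.

*Scales below $\ell_*$.* On a dyadic interval $I$ of length $\ell_*$, the function $f=\Phi-\Pi_{\ell_*}\Phi$ is 1-Lipschitz and has a zero. Thus $\int_If^2\ge(\sup_I|f|)^3/3$. By (6) and Lemma 8,
$$
\|\Phi-\Pi_{\ell_*}\Phi\|_\infty\le C(\nu^{-11/4}\mu^{-1/2})^{1/3}\le C\rho_\infty .
$$

*Scales above $\ell_0$.* Let $\bar\Phi_k$ be the mean of $\Phi$ on $I_k$, and put $e_k=\mathcal E(I_k,2\ell_0)^{1/2}/\ell_0$. Lemma 8, (6) and $\ell_0^2\le1/\nu$ give
$$
\max_ke_k\le C\rho_\infty,\qquad\|\Phi-\Pi_{\ell_0}\Phi\|_2^2\le\ell_0\sum_ke_k^2\le C\rho_2^2 .
$$
By Jensen's inequality, both $|\bar\Phi_{k+1}-\bar\Phi_k|$ and $\ell_0^{-1}\int_{I_k}|\Phi-\bar\Phi_k|$ are at most $e_k$. The mean of $|\Phi-\bar\Phi_k|$ on $I_{k'}$ is therefore at most twice the sum of the $e_i$ with $i$ between $k$ and $k'$, inclusive. Using both parts of Lemma 7,
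$$
|\bar\Phi_k|\le\Big|\int J_k\Phi\Big|+\int J_k|\Phi-\bar\Phi_k|\le C\rho_2+C\sum_i(1+|k-i|)^{-3}e_i .
$$
Convolution with a summable sequence is bounded in both the maximum norm and the Euclidean norm. Hence $\|\Pi_{\ell_0}\Phi\|_\infty\le C\rho_\infty$ and $\|\Pi_{\ell_0}\Phi\|_2\le C\rho_2$. Adding the pieces proves the lemma. ∎

**Proof of Theorem 2.** Constants may now depend on $b$ and $R$. If $\nu<4$, then $L/N\ge b^2/32$. For large $C$ no feature meets either signal condition, and the empty set satisfies the theorem.

Suppose $\nu\ge4$. If $\nu=t$, then $\nu\asymp n$ and $\mu\asymp M$. If $\nu<t$, then $\nu\asymp\sqrt{N/L}$, and $\mu\ge\nu$ makes both rates at $(\nu,\mu)$ at most $C/\nu$. In either case, each rate at $(\nu,\mu)$ is at most a constant times the same rate at $(n,M)$.

For a fixed feature and edge, the words in Algorithm 1 are independent and have the law described in Section 2.2. Also $|\mathcal T|\le C\nu^2\le Cp^2$. Apply Lemma 6 with a union bound over features, edges and statistics. With probability at least $1-Cp^{-3}$, no null feature is retained, and every discarded feature satisfies (5) on every edge.

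Fix a discarded feature and drop the index $j$. For an edge $e=\{r,s\}$, write $\Delta_e=F_r-F_s$. Lemma 9 and (1) give
$$
\|\Delta_e\|_\infty\le C\rho_\infty(n,M),\qquad\int\Delta_e^2\,dF_r=\int\Delta_e^2\,dF_s\le\gamma^2,
$$
where $\gamma=C\rho_2(n,M)$. Summing along paths in the tree gives $D_j\le C\rho_\infty(n,M)$.

For $\omega_{j,2}$ we must change the integrating measure. Let $X$ be the largest norm of any $\Delta_e$ in $L^2(\sum_rF_r)$. Every difference $F_{r'}-F_r$ then has norm at most $RX$. For $e=\{r,s\}$ and any class $r'$, integration by parts and the Cauchy–Schwarz inequality give
$$
\int\Delta_e^2\,dF_{r'}=\int\Delta_e^2\,dF_r-2\int(F_{r'}-F_r)\Delta_e\,d\Delta_e\le\gamma^2+2\sqrt2\,RX\gamma .
$$
Summing over $r'$ yields $X^2\le R\gamma^2+3R^2X\gamma$, so $X\le4R^2\gamma$. By convexity, $\omega_{j,2}\le R^2X^2\le C\rho_2(n,M)^2$. Enlarging $C$ completes the proof. ∎

## Appendix B Proofs of the lower bounds

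In this appendix, words have length $\nu=4n$. The likelihood ratio of a word with respect to the uniform law is
$$
\Lambda_\phi(\epsilon)=\mathbb E\prod_{i=1}^\nu\{1+\epsilon_i\phi(U_{(i)})\}=\sum_S\theta_S\prod_{i\in S}\epsilon_i,\qquad\theta_S=\mathbb E\prod_{i\in S}\phi(U_{(i)}).
$$
Put $\Gamma_k=\sum_{|S|=k}\theta_S^2$, so that $\chi^2:=\mathbb E_0(\Lambda_\phi-1)^2=\sum_{k\ge1}\Gamma_k$. By (2) and Jensen's inequality,
$$
\Gamma_1=\nu\sum_a\lambda_a\langle\phi,\mathsf L_a\rangle^2,\qquad\Gamma_k\le\binom\nu k\|\phi\|_2^{2k}. \tag{7}
$$

**Lemma 10.** *Let $\phi$ and $\phi'$ be independent draws from a finitely supported prior. Suppose*
$$
\mathcal M:=\mathbb E_{\phi,\phi'}\big(\mathbb E_0\Lambda_\phi\Lambda_{\phi'}\big)^{2m}\le4p^{1/4}.
$$
*Then, for every rank-based procedure, (3) holds under $P_{j,\phi}$ for some $j$ and some $\phi$ in the support. For a point prior, it suffices that $\chi^2\le1/(8M)$.*

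*Proof.* Let $E_j$ be the event in (3), and let $P_0$ be the model with $\phi=0$. Since $\sum_jP_0(E_j)\le\sqrt p$, we can fix $j$ with $P_0(E_j)\le p^{-1/2}$.

Draw $2m$ independent words. Call a word good if it contains at least $n$ letters of each sign. The sign counts have the same law for every $\phi$. By Chebyshev's inequality, a word is good with probability at least $3/4$. By Markov's inequality, the event $\mathcal G$ that at least $m$ words are good has probability at least $1/2$.

On $\mathcal G$, give the $l$-th good word to client $l$. Assign its class-1 observations to distinct random plus positions, and its other observations to distinct random minus positions. Given the counts, the plus and minus positions come from independent samples with densities $1+\phi$ and $1-\phi$. Conditionally on $\mathcal G$, the resulting ranks therefore have the law of the ranks of feature $j$ under $P_{j,\phi}$.

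Generate uniform ranks for the other features and run the procedure. The event $\mathcal G\cap E_j$ then has probability $P(\mathcal G)P_{j,\phi}(E_j)$. The mixture likelihood ratio of the $2m$ words has second moment $\mathcal M$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_\phi P_{j,\phi}(E_j)\le2\{\mathcal M\,P_0(E_j)\}^{1/2}\le4p^{-1/8}.
$$
For a point prior, $\mathcal M\le\exp(2m\chi^2)$, which gives the last claim. ∎

**Lemma 11.** *For sufficiently small $\eta$, each of Examples 1–4 satisfies $|\phi|\le1$, $\int\phi=0$ and the hypothesis of Lemma 10. The signal sizes are as follows.*

1. *In Example 1, $\|\Phi\|_\infty=h/2$ and $\int\Phi^d=(h/2)^d/(d+1)$.*
2. *In Example 2, $\|\Phi\|_\infty\ge ch$.*
3. *In Example 3, $\|\Phi\|_\infty=2h$, and $\int\Phi^d\ge(2h)^{d+1}/(d+1)$ for $d\ge2$.*
4. *In Example 4, $\|\Phi\|_2^2\ge ch^2/q$ for every choice of signs.*

*Proof.* In all four examples $\int\phi=0$ by construction. With $y=2u-1$, we use the classical facts $|P_a|\le1$ on $[-1,1]$, $P_{2i}(0)=(-1)^i\binom{2i}i4^{-i}$, and
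$$
\int_0^u\mathsf L_a=\frac{P_{a+1}(y)-P_{a-1}(y)}{2\sqrt{2a+1}},\qquad y\,\mathsf L_a=\alpha_{a+1}\mathsf L_{a+1}+\alpha_a\mathsf L_{a-1}, \tag{8}
$$
where $a\ge1$ and $\alpha_a=a/\sqrt{4a^2-1}$.

*Example 1.* Condition (C1) gives $h\le1$. By (7),
$$
\mathcal M\le(1+h^2)^{2m\nu}\le e^{8Nh^2}=p^{1/4}.
$$
The signal sizes follow by integration.

*Example 2.* The sum defining $\psi$ has $q$ nonzero terms, so $\|\psi\|_2^2\le q$ and $\|\psi\|_\infty\le3q^{3/2}$.

By (8), the numbers $(-1)^{(a-1)/2}\int_0^{1/2}\mathsf L_a$ with $a$ odd are all negative and have modulus at least $c/a$. Hence $|\int_0^{1/2}\psi|\ge c$, which is the signal bound.

For even $a$, the coefficient of $\mathsf L_a$ in $y\psi$ is $\alpha_ac_{a-1}+\alpha_{a+1}c_{a+1}$. It vanishes unless $q\le a\le3q$. In that range, $c_{a-1}c_{a+1}\le0$, the moduli of $c_{a-1}$ and $c_{a+1}$ differ by at most $2/q$, and $\alpha_a=1/2+O(q^{-2})$. Each coefficient is therefore $O(1/q)$, and $\|y\psi\|_2^2\le C/q$. With $w(u)=(1+q^2y^2)^{-1}$, we obtain
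$$
\int\psi^2/w\le Cq. \tag{9}
$$

Since $M\ge n$, we have $\|\phi\|_\infty\le C\eta(\log n)^{5/8}M^{-1/4}\le1$ and
$$
z:=\nu\|\phi\|_2^2\le C\eta^2(\log n)^{1/4}M^{-1/2}\le C\eta^2M^{-1/3}\le1 .
$$
For $a\ge q$ we have $\lambda_a\le n^{-4}\le1/M$. Thus (7) gives
$$
\Gamma_1\le C\eta^2/M,\qquad\sum_{k\ge3}\Gamma_k\le z^3\le C\eta^6/M .
$$

For $\Gamma_2$ we use the localization (9). The density of each $U_{(i)}$ is $\nu$ times a binomial probability, so it is at most $C\sqrt\nu$ on $[1/4,3/4]$. Outside that interval, $w\le4/q^2$. Hence $\mathbb Ew(U_{(i)})\le C\sqrt\nu/q$. The Cauchy–Schwarz inequality gives
$$
\theta_{\{i,i'\}}^2\le\frac{C\sqrt\nu}q\;\mathbb E\,\frac{\phi(U_{(i)})^2\phi(U_{(i')})^2}{w(U_{(i)})}.
$$
A sum over all $i\ne i'$ is unchanged when the order statistics are replaced by the unsorted sample. Therefore
$$
\Gamma_2\le\frac{C\nu^{5/2}}q\int\frac{\phi^2}w\int\phi^2\le C\nu^{5/2}qh^4\le C\eta^4/M .
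$$
Altogether, $\chi^2\le1/(8M)$ for small $\eta$.

*Example 3.* Direct integration gives
$$
\int\Phi^d=\frac{2h^{d+1}}{d+1}\{2^{d+1}+4(-1)^d\}.
$$
This vanishes for $d=1$ and implies the signal bound for $d\ge2$.

Condition on $k$ points falling in $I^*$ and $a$ points falling to its left. The conditional likelihood ratio is a function $1+G_k(\epsilon_{a+1},\dots,\epsilon_{a+k})$, with $\mathbb E_0G_k=0$ and $\mathbb E_0G_k^2\le2^k$.

We have $G_k=0$ for $k\le2$. Indeed, the order statistics of one or two uniform points in $I^*$ have affine densities. The function $\phi$ is orthogonal to affine functions because $\int\phi=\int\Phi=0$. For $k=2$, the remaining coefficient is the square of the mean of $\phi$ on $I^*$, which is also zero.

Let $\beta_k\le(12\nu h)^k/k!$ be the probability of exactly $k$ points in $I^*$. Given $k$, the variable $a$ is binomial with parameters $\nu-k$ and $1/2$. Its probabilities $\beta_{a|k}$ are at most $C(\nu-k+1)^{-1/2}\le C\sqrt{k/\nu}$. Now
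$$
\Lambda_\phi-1=\sum_{k\ge3}\beta_k\sum_a\beta_{a|k}\,G_k(\epsilon_{a+1},\dots,\epsilon_{a+k}).
$$
Terms of the inner sum are orthogonal when their indices differ by at least $k$. Its second moment is therefore at most
$$
2k\,2^k\sum_a\beta_{a|k}^2\le Ck^22^k\nu^{-1/2}.
$$
Since $12\nu h\le48\eta\le1$, the triangle inequality gives
$$
\sqrt{\chi^2}\le C\nu^{-1/4}\sum_{k\ge3}\frac{k\,2^{k/2}(12\nu h)^k}{k!}\le C\nu^{-1/4}(\nu h)^3 .
$$
Thus $\chi^2\le Cn^{11/2}h^6\le C\eta^6/M\le1/(8M)$.

*Example 4.* Write $K=K(n,m)$. By (8), the primitives of the $\mathsf L_{3i}$ are mutually orthogonal and have squared norms at least $c/q^2$. This gives the signal bound. Since $m\ge K^3$ and $K\le n$,
$$
\|\phi\|_\infty^2\le Ch^2q^3\le C\eta K/n\le1,\qquad\nu\|\phi\|_2^2=4\eta\sqrt{q/m}\le1 .
$$
For $a\ge q$ we have $\lambda_a=0$ if $K=n$, and $\lambda_a\le m^{-4}$ otherwise. Hence $\Gamma_1\le m^{-4}$.

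Work in the $L^2$ space of uniform order statistics and independent fair signs. Let $\Xi$ be conditional expectation given the signs, and put
$$
Y_\phi=\sum_{|S|\ge2}\prod_{i\in S}\epsilon_i\phi(U_{(i)}).
$$
Then
$$
0\le\mathbb E_0\Lambda_\phi\Lambda_{\phi'}\le1+m^{-4}+\langle\Xi Y_\phi,\Xi Y_{\phi'}\rangle .
$$
Because $\Xi$ is a contraction, for every integer $k\ge1$,
$$
\mathbb E_{\phi,\phi'}\langle\Xi Y_\phi,\Xi Y_{\phi'}\rangle^k=\|\Xi^{\otimes k}\mathbb E_\phi Y_\phi^{\otimes k}\|^2\le\|\mathbb E_\phi Y_\phi^{\otimes k}\|^2=\mathbb E_{\phi,\phi'}\langle Y_\phi,Y_{\phi'}\rangle^k .
$$
Expanding the exponential, we obtain
$$
\mathcal M\le e^{2/m^3}\,\mathbb E_{\phi,\phi'}\exp\big(2m\langle Y_\phi,Y_{\phi'}\rangle\big).
$$
Put $\xi=\int\phi\phi'$. Since $\nu|\xi|\le1$,
$$
\langle Y_\phi,Y_{\phi'}\rangle=\sum_{k\ge2}\binom\nu k\xi^k\le\nu^2\xi^2 .
$$
The variable $\xi/h^2$ is a sum of $q$ independent fair signs, so its even moments are at most those of $N(0,q)$. Also $2m\nu^2h^4q=32\eta^2$ and $m\ge8$. Therefore
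$$
\mathcal M\le e^{2/m^3}(1-64\eta^2)^{-1/2}\le4 .\qquad∎
$$

**Proof of Theorem 3.** We combine (4) with Lemmas 10 and 11.

For (a), consider the largest term of $\rho_\infty(n,M)$. If it is the first, use Example 1. If it is the second, comparison with the other two gives $n\le M\le n^2$, so Example 2 applies. If it is the third, then $M\ge n^{5/4}$, so Example 3 has $h=\eta n^{-11/12}M^{-1/6}$.

For (b), Example 1 gives the level $cL/N$. If $m<K(n,m)^3$, this suffices, since then $\rho_2(n,m)^2\le4/N$. Otherwise Example 4 gives the level $cn^{-1}K(n,m)^{-3/2}m^{-1/2}$, and we take the larger of the two. ∎

**Proof of Corollary 4.** In case (a), $\rho_\infty(n,M)\le C\sqrt{L/N}$. A discarded feature therefore has $\omega_{j,d}\le D_j^d\le C(L/N)^{d/2}$. Example 1 gives the lower bound.

In case (b), $\rho_\infty(n,M)\asymp(L/N)^{1/6}$ and $\rho_2(n,M)^2\asymp(L/N)^{1/2}$. A discarded feature therefore has
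$$
\omega_{j,d}\le D_j^{d-2}\omega_{j,2}\le C(L/N)^{(d+1)/6}.
$$
Example 3 has $h\asymp(L/N)^{1/6}$ and gives the lower bound. ∎

**Proof of Proposition 5.** The maps $f_{l,j}$ preserve within-client ranks, which proves the first claim. For the second, we adapt the Ramsey reduction to order-based tests of Diakonikolas et al. (2015).

Fix a procedure, and put $\delta=p^{-1/8}/2$. For an $N\times p$ array $z$ of distinct positive integers, let $\mathsf P(z)$ be the law of the output when the input is $z$ plus an array of independent uniform variables on $[0,1)$. The possible output laws form a finite-dimensional simplex. Partition it into finitely many parts of total variation diameter at most $\delta$.

Colour each set of $Np$ integers by recording which part contains $\mathsf P(z)$ for each of its $(Np)!$ arrangements. By Ramsey's theorem, there is an infinite set $\mathbb S$ all of whose $Np$-subsets have the same colour. For arrays with entries in $\mathbb S$, the law $\mathsf P(z)$ is thus within $\delta$ of a law that depends only on the order of the entries.

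Assign to the pairs $(l,j)$, in a fixed order, consecutive blocks of $B$ elements of $\mathbb S$. Divide $[0,1)$ into $B$ equal cells. Let $f_{l,j}$ map the $i$-th cell increasingly and affinely onto $[a,a+1)$, where $a$ is the $i$-th element of its block. The order of all recorded values is now determined by the within-client ranks, in a way that does not depend on $B$. The order-dependent laws above therefore define one rank-based procedure.

Apply the relevant lower bound to this procedure to obtain a model $P_{j,\phi}$. As $B\to\infty$, the cell averages of $1\pm\phi$ converge to $1\pm\phi$ in $L^1$, and the probability that two observations of a feature share a cell tends to zero. For large $B$, the outputs of the two procedures are therefore within $2\delta$ in total variation. This adds at most $p^{-1/8}$ to (3). ∎

## References

Chen, S. X. and Peng, L. (2021). Distributed statistical inference for massive data. *Annals of Statistics*, 49. arXiv:1805.11214.

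Cui, H., Li, R. and Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. *Journal of the American Statistical Association*, 110.

de la Concha, A. (2026). Federated kernel-based two-sample testing under sparse and dense alternatives. arXiv:2612.08745.

Derriennic, M. M. (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *Journal of Approximation Theory*, 31.

Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. *Proceedings of FOCS*.

Hàn, H., Kiwi, M. and Pavez-Signé, M. (2021). Quasi-random words and limits of word sequences. *European Journal of Combinatorics*, 98. arXiv:2003.03664.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Annals of Mathematical Statistics*, 22.

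Li, X., Li, R., Xia, Z. and Xu, C. (2020). Distributed feature screening via componentwise debiasing. *Journal of Machine Learning Research*, 21. arXiv:1903.03810.

Mai, Q. and Zou, H. (2013). The Kolmogorov filter for variable screening in high-dimensional binary classification. *Biometrika*, 100.

Qin, Q., Li, E., Li, X., Sun, Y., Wang, W. and Xu, C. (2025). Label-shift robust federated feature screening for high-dimensional classification. arXiv:2506.00379.

Szabó, B., Vuursteen, L. and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Annals of Statistics*, 51. arXiv:2202.00968.

Wald, A. and Wolfowitz, J. (1940). On a test whether two samples are from the same population. *Annals of Mathematical Statistics*, 11.
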